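\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\Ab}{\mathbf A}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\bd}{\mathbf d}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\td}{\tilde d}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\SNR}{SNR}

\title{A Necessary and Sufficient Condition for Identifying\\ Top-$k$ Nodes in Noisy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nodes of largest degree in a network must often be identified from an observation in which edges have been added and deleted at random. Shen and Kolaczyk gave a sufficient condition, based on two degree gaps, under which ranking the noisy degrees recovers the true top-$k$ set. In this paper, we give a condition that is both necessary and sufficient. We define an explicit index $\rho$ of the degree sequence and prove that the failure probability lies between $\rho/(1000\log(e/\rho))$ and $e\rho\log(e/\rho)$. This holds for every graph, every $k$, and all error rates with sum less than one, and neither logarithm can be removed. When the variances of the noisy degrees diverge, we determine the success probability up to $o(1)$. We also prove a lower bound for arbitrary estimators. Under conditions on the degrees and the variances, it shows that no estimator has a better first-order recovery threshold than degree ranking. In dense Erd\H{o}s--R\'enyi graphs, degree ranking is consistent exactly when the error rates are $o(1/\log n)$.

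\vspace{0.1in}
\noindent\textbf{Keywords:} correlation inequalities; degree centrality; exact recovery; minimax lower bounds; noisy networks
\end{abstract}

\section{Introduction}\label{sec:intro}

A list of the best-connected nodes is one of the most common outputs of a network analysis. Such lists guide decisions about which proteins to study, which individuals to contact, and which parts of a system to protect. The network behind the list is seldom recorded exactly, so one would like to know when the list can be trusted.

\citet{SK} formulated this question in the edge-flip model of \citet{CKY}. Their main result (their Theorem~1) asserts that the $k$ largest noisy degrees identify the true top-$k$ set if two gaps are large: one at the cutoff, and one between the cutoff and the bulk of the degree sequence. It assumes that $k=o(n)$, that a noise variance diverges, and that the sum of the error rates stays away from one. Their converse (their Theorem~3) concerns the least favorable degree sequence in a class, applies only to degree ranking, and needs variances much larger than $\log^7 n$. A related sufficient margin condition appears in \citet{Gok}. These results do not decide whether recovery succeeds on a given graph, or whether another estimator could do better.

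More is known about selection from independent observations. Choosing the largest observations is optimal under a monotone likelihood ratio \citep{BG,Eaton}, and sharp conditions are available for separating a signal population from a null population \citep{BNST,GS,BMNT}. In particular, \citet[Corollary~2]{BMNT} show that exact recovery fails when the extreme quantiles of the two populations overlap. Our index is a quantitative version of this idea for a heterogeneous sequence. However, any two noisy degrees share an edge, and this positive dependence works against a lower bound on the failure probability.

Extreme degrees of random graphs have been compared with independent variables by \citet{Bol}, \citet{LR} and \citet{IRZZ}. For one star planted in an Erd\H{o}s--R\'enyi graph, \citet{NPW} find the critical window for detection and the probability that the hub has the largest degree. The present problem requires joint control of a minimum and a maximum over an arbitrary latent graph, including when the dependence does not vanish.

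In this paper, we obtain such control and use it to characterize exact recovery. We write $\Ab$ for the latent adjacency matrix, $\Yb$ for the observed one, and $\alpha$ and $\beta$ for the probabilities of adding and deleting an edge.

\subsection*{A Motivating Example}

Degree gaps measured in standard deviations do not determine whether recovery succeeds. Let $k=1$, let $\Ab$ consist of a star with $\lfloor1.5\log n\rfloor$ leaves together with isolated nodes, and take $\alpha=(\log n)/n$ and $\beta=0$. Every noisy degree has variance $(1+o(1))\log n$. A Gaussian calculation therefore asks for a gap of $(\sqrt2+o(1))\log n$, and the star meets this requirement.

Nevertheless, recovery fails with probability tending to one. The noisy degree of the hub is $(2.5+o_p(1))\log n$. By Stirling's formula, each other node reaches $2.6\log n$ with probability at least $n^{-(2.6\log2.6-1.6)-o(1)}\ge n^{-0.9}$. By Lemma~\ref{lem:standard}(b), some node does so with probability $1-o(1)$.

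This graph satisfies the hypotheses of Theorem~1 of \citet{SK} with $i^*=3$ and any fixed $\delta$. That theorem thus needs more than a diverging variance; the normal tail approximation in its proof requires a variance much larger than $\log^3n$. A criterion valid at all noise levels has to use the actual tails of the noisy degrees.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Characterization of exact recovery.} One index determines the failure probability on every graph, up to a factor logarithmic in the index itself (Theorem~\ref{thm:main}). The main new step is a reverse correlation inequality for degrees (Lemmas~\ref{lem:reverse} and~\ref{lem:edge}).
\item \textbf{The success probability.} We give a formula whose error depends only on the smallest variance, and not on $n$ or $k$ (Theorem~\ref{thm:prob}).
\item \textbf{Infeasibility for all estimators.} We prove a finite-sample minimax bound (Theorem~\ref{thm:minimax}) and derive an explicit separation threshold with the sharp constant (Theorem~\ref{thm:gaps}).
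\item \textbf{Erd\H{o}s--R\'enyi graphs.} We show that the critical noise level in dense graphs is $1/\log n$ (Theorem~\ref{thm:ER}).
\end{itemize}

Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Theoretical Results for Degree Centrality}\label{sec:theory}

Let $\Ab$ be the adjacency matrix of a simple graph on $[n]$. Given $\Ab$, the entries $Y_{uv}=Y_{vu}$, $u<v$, are independent, with
\[
\bbP(Y_{uv}=1\mid A_{uv}=0)=\alpha,\qquad
\bbP(Y_{uv}=0\mid A_{uv}=1)=\beta,\qquad
\kappa:=1-\alpha-\beta>0.
\]
Label the nodes so that their degrees satisfy $d_1\ge\cdots\ge d_n$. Let $1\le k<n$ satisfy $d_k>d_{k+1}$, so that the target $S_k=\{1,\dots,k\}$ is well defined. All parameters may depend on $n$. Probabilities are conditional on $\Ab$ unless $\Ab$ is said to be random.

The noisy degree $\td_v=\sum_{u\ne v}Y_{uv}$ is a sum of two independent binomial variables,
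\begin{equation}\label{eq:law}
\td_v\sim\Bin(d_v,1-\beta)+\Bin(n-1-d_v,\alpha).
\end{equation}
Since $1-\beta>\alpha$, this law is stochastically increasing in $d_v$. Its mean and variance are
\[
\mu_v=(n-1)\alpha+\kappa d_v,\qquad
\sigma_v^2=(n-1-d_v)\alpha(1-\alpha)+d_v\beta(1-\beta).
\]
The estimator $\widetilde S_k$ selects the $k$ largest noisy degrees and breaks ties uniformly. Equivalently, it ranks $X_v=\td_v+U_v$, where the $U_v$ are independent and uniform on $(0,1)$. We write $\err(\Ab)=\bbP(\widetilde S_k\ne S_k)$.

\subsection{Exact recovery}

For a real threshold $t$, the expected numbers of nodes on the wrong side of $t$ are
\[
F(t)=\sum_{i\le k}\bbP(\td_i\le t),\qquad G(t)=\sum_{j>k}\bbP(\td_j\ge t).
\]
Define the \emph{overlap index}
\begin{equation}\label{eq:rho}
\rho=\max_t\ \min\{F(t),1\}\,\min\{G(t),1\}.
\end{equation}
The maximum is attained at some $t\in\{0,\dots,n-1\}$. By \eqref{eq:law}, the index can be computed from $\bd=(d_1,\dots,d_n)$, $k$, $\alpha$ and $\beta$. Since $F$ is nondecreasing and $G$ is nonincreasing,
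\begin{equation}\label{eq:onet}
\rho\le\max\{F(t),G(t)\}\qquad\text{for every }t.
\end{equation}

\subsubsection{Recovery by Degree Ranking}

Our main result needs no assumption beyond the model.

\begin{thm}[Characterization of top-$k$ recovery]\label{thm:main}
For every $n$, $\Ab$, $k$, $\alpha$ and $\beta$ as above,
\[
\frac{\rho}{1000\log(e/\rho)}\ \le\ \err(\Ab)\ \le\ e\,\rho\log(e/\rho),
\]
where both bounds are read as $0$ if $\rho=0$. In particular, along any sequence of instances,
\[
\bbP(\widetilde S_k=S_k)\to1\quad\text{if and only if}\quad\rho\to0.
\]
\end{thm}

\begin{rmk}[Interpretation]\leavevmode
\begin{enumerate}
\item \textbf{Scope.} The theorem allows $k$ proportional to $n$, bounded or vanishing variances, and $\alpha+\beta\to1$. The lower bound holds for each graph separately.
\item \textbf{Error exponent.} If $0<\rho\to0$, then $\log\err(\Ab)=(1+o(1))\log\rho$. The exponent thus depends on the graph only through its degrees.
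\end{enumerate}
\end{rmk}

Only the constants in Theorem~\ref{thm:main} can be improved.

\begin{prop}[Both logarithms are needed]\label{prop:tight}
There are absolute constants $c,C>0$ such that each of the following holds for instances with arbitrarily small $\rho>0$:
\[
\textnormal{(a)}\ \ \err(\Ab)\le C\rho/\log(e/\rho),\qquad\qquad
\textnormal{(b)}\ \ \err(\Ab)\ge c\rho\log(e/\rho).
\]
\end{prop}

When $\rho$ does not vanish, the success probability itself is of interest. Let $\Psi_v$ be the distribution function of $X_v$, and let $\sigma_*=\min_v\sigma_v$.

\begin{thm}[Success probability]\label{thm:prob}
There is an absolute constant $C$ such that, whenever $\sigma_*>0$,
\[
\bigg|\,\bbP(\widetilde S_k=S_k)-\int\prod_{i\le k}\big(1-\Psi_i(t)\big)\;d\Big(\prod_{j>k}\Psi_j(t)\Big)\bigg|\le C\sigma_*^{-1/10}.
\]
\end{thm}

The integral is the success probability that independent noisy degrees would have. The error vanishes however slowly $\sigma_*$ diverges, so the theorem also covers regimes in which Gaussian tails give the wrong answer.

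\subsubsection{Infeasibility Regime}

We now allow any estimator, possibly randomized, that sees all of $\Yb$ and knows the model parameters.

A \emph{profile} is an integer sequence $n-1\ge d_1\ge\cdots\ge d_n\ge0$ with $d_k>d_{k+1}$. It need not be the degree sequence of a graph, since \eqref{eq:law} and \eqref{eq:rho} still define $\rho$. Let $\mathcal G_k(\bd)$ be the class of labeled graphs that are at least as well separated as $\bd$: the $i$th largest degree is at least $d_i$ for $i\le k$, and the $j$th largest is at most $d_j$ for $j>k$. Writing $S_k(\Ab)$ for the top-$k$ set of $\Ab$, define
\[
R^*(\bd)=\inf_{\widehat S}\ \sup_{\Ab\in\mathcal G_k(\bd)}\bbP\big(\widehat S(\Yb)\ne S_k(\Ab)\big).
\]
Set
\[
L=\lceil24\log n\rceil,\qquad w=\lfloor n/(16L)\rfloor,\qquad W=\{v\in[n]:k-w<v\le k+w\}.
\]
Define $F_W$, $G_W$ and $\rho_W$ like $F$, $G$ and $\rho$, with the sums restricted to $W$. The ranks in $W$ supply the largest terms of each sum, so $(w/n)^2\rho\le\rho_W\le\rho$.

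\begin{thm}[Lower bound for all estimators]\label{thm:minimax}
Suppose that $w\ge1$ and that the profile satisfies
\begin{equation}\label{eq:floor}
d_1\le\frac{7n}8,\qquad d_n\ge\max\Big\{5\log n,\ \frac8n\sum_{v\in[n]:\,v\le k+w}d_v\Big\}.
\end{equation}
Then, for all $\alpha+\beta<1$,
\[
\frac{\rho_W}{41}-\frac1{n^2}\ \le\ R^*(\bd)\ \le\ \sup_{\Ab\in\mathcal G_k(\bd)}\err(\Ab)\ \le\ e\,\rho\log(e/\rho).
\]
\end{thm}

\begin{rmk}[Near-optimality and the role of \eqref{eq:floor}]
If $\rho\ge1/n$ and $n$ is large, degree ranking attains the minimax error probability within a factor $O(\log^3n)$.

Condition \eqref{eq:floor} holds for large $n$ if $k=o(n)$, $d_1=O(d_n)$ and all degrees lie in $[5\log n,7n/8]$. It also allows hubs, provided that the $k+w$ largest degrees sum to at most $nd_n/8$. Some such condition is necessary. Take $\alpha=1/2$, $\beta=0$, and the profile of a clique on $k=\lfloor n^{1/4}\rfloor$ nodes with all other nodes isolated. Then $\rho_W=1$ for large $n$, yet the largest clique of $\Yb$ equals $S_k$ with probability $1-o(1)$.
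\end{rmk}

\subsubsection{Critical Separation Thresholds}

Once the variance at the cutoff is much larger than $\log n$, the preceding results can be expressed through degree gaps. Let $r_v$ be the rank of $v$ counted from the cutoff, so $r_i=k+1-i$ for $i\le k$ and $r_j=j-k$ for $j>k$. With $s=\max\{\sigma_k,\sigma_{k+1}\}$ and the convention $x/0=\infty$, put
\[
\SNR=\frac{\kappa(d_k-d_{k+1})}{s},\qquad
\Gamma=\min_{i\le k<j}\ \frac{\kappa(d_i-d_j)}{\sigma_i\sqrt{2\log r_i}+\sigma_j\sqrt{2\log r_j}}.
\]

\begin{thm}[Sharp separation threshold]\label{thm:gaps}
Consider a sequence of profiles with $n\to\infty$ and $s^2/\log n\to\infty$.
\begin{enumerate}
\item[\textnormal{(i)}] \textbf{Recovery.} If $\SNR\to\infty$ and $\liminf\Gamma>1$, then $\err(\Ab)\to0$ uniformly over $\mathcal G_k(\bd)$.
\item[\textnormal{(ii)}] \textbf{Infeasibility.} If $\liminf\SNR<\infty$ or $\liminf\Gamma<1$, then $\limsup\err(\Ab)>0$ for every sequence of graphs with degrees $\bd$. If \eqref{eq:floor} also holds, then $\limsup R^*(\bd)>0$.
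\end{enumerate}
\end{thm}

\begin{rmk}[Comparison with boundary and bulk separation]
Suppose that $\sigma_v\sim\sigma$ uniformly in $v$, and fix an index $i^*>k$. Then $\liminf\Gamma>1$ whenever, for some fixed $\varepsilon>0$,
\begin{align*}
\kappa(d_k-d_{i^*})&\ge(1+\varepsilon)\,\sigma\big(\sqrt{2\log k}+\sqrt{2\log n}\big),\\
\kappa(d_k-d_{k+1})&\ge(1+\varepsilon)\,\sigma\big(\sqrt{2\log k}+\sqrt{2\log(i^*-k)}\big).
\end{align*}
The first line corresponds to the bulk condition of \citet{SK}. Their boundary condition asks for at least $2\sigma\sqrt{\log k+\log(i^*-k)}$. This is never smaller than the threshold in the second line, and it is larger by a factor tending to $\sqrt2$ when one of the two logarithms dominates. Moreover, $\Gamma$ takes account of separation at every rank, including within the top-$k$ set. For a profile with two degree values, it reduces to the threshold of the Gaussian sequence model \citep{BNST}.
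\end{rmk}

\subsection{Consequences for Erd\H{o}s--R\'enyi graphs}

\begin{thm}[Critical noise level in dense graphs]\label{thm:ER}
Let $\Ab\sim\mathrm{ER}(n,p)$, with $p\in(0,1)$ and $k$ fixed, and assume $\alpha+\beta\le1-c_0$ for a constant $c_0>0$. Then, with probability taken over both the graph and the noise,
\[
\bbP(\widetilde S_k=S_k)\to1\quad\text{if and only if}\quad(\alpha+\beta)\log n\to0.
\]
\end{thm}

\begin{rmk}[Interpretation]
The leading degrees are spaced on the scale $\sqrt{n/\log n}$, so latent ties have vanishing probability. The noise has scale $\sqrt{n(\alpha+\beta)}$, and recovery requires this to be negligible next to the spacing. The same scale $1/\log n$ governs maxima of correlated Gaussian pairs \citep{HR}.

Theorem~6 of \citet{SK} asserts failure as soon as $\alpha$ or $\beta$ is much larger than $1/\log^2n$. Theorem~\ref{thm:ER} shows that this does not hold when $1/\log^2n\ll\alpha+\beta\ll1/\log n$. Their argument applies a bound for the least favorable degree sequence to a typical one, in which far fewer nodes are near the cutoff.
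\end{rmk}

\section{Discussion and Conclusions}\label{sec:disc}

Under independent edge flips, the overlap index settles when degree ranking recovers the top-$k$ set, and it gives the exponent of the error probability. The description of arbitrary estimators is less complete. Theorem~\ref{thm:minimax} assumes \eqref{eq:floor}, and it loses logarithmic factors when many more than $n/\log n$ nodes compete at the cutoff. This loss leaves the first-order threshold unchanged, but we have not shown that degree ranking is optimal inside the critical window. We have also not optimized the exponent $1/10$ in Theorem~\ref{thm:prob}.

The proofs of Theorem~\ref{thm:prob} and of the upper bound in Theorem~\ref{thm:main} use only the independence of the edges, so they allow error rates that vary from pair to pair. The lower bound in Theorem~\ref{thm:main} uses the common rates, and extending it is a natural next question.

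\appendix
\section*{Appendix}

Appendix~\ref{app:main} proves the results of Section~\ref{sec:theory}, using lemmas that are stated and proved in Appendix~\ref{app:lemmas}. We write $p_{uv}=\bbE Y_{uv}$ and $\varphi(x)=1-e^{-x/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Proofs of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Removing ties.}
Let $m=\min_{i\le k}\td_i$ and $M=\max_{j>k}\td_j$. Recovery succeeds if $m>M$ and fails if $m<M$. If $m=M$, a tied pair $i\le k<j$ is ordered wrongly with probability $1/2$. Hence
\begin{equation}\label{eq:ties}
\tfrac12\,\bbP(m\le M)\le\err(\Ab)\le\bbP(m\le M).
\end{equation}

\paragraph{Step 2: Upper bound.}
Let $a(t)=\bbP(m\le t)$ and $b(t)=\bbP(M\ge t)$. The union bound gives $a(t)b(t)\le\rho$ for all $t$. On $\{m\le M\}$ we therefore have
\[
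a(m)b(M)\le a(m)b(m)\le\rho.
\]
Since $a(m)b(M)>0$ almost surely, this settles the case $\rho=0$. Assume from now on that $\rho>0$.

The event $\{a(m)\le x\}$ is decreasing in $\Yb$ and has probability at most $x$. The event $\{b(M)\le y\}$ is increasing and has probability at most $y$. By Lemma~\ref{lem:standard}(a), their intersection has probability at most $xy$.

Let $J=\lfloor\log(1/\rho)\rfloor$. If $a(m)b(M)\le\rho$, then either $a(m)\le e^{-J}$, or for some $l\in\{0,\dots,J-1\}$ we have $e^{-l-1}<a(m)\le e^{-l}$ and $b(M)\le\rho e^{l+1}$. Each of these $J+1$ events has probability at most $e\rho$. Thus $\bbP(m\le M)\le e\rho\log(e/\rho)$.

\paragraph{Step 3: The shared edge is not decisive for most pairs.}
Fix $t\in\{0,\dots,n-1\}$ attaining $\rho$, and write $F=F(t)$ and $G=G(t)$. Both are at least $\rho$. For $i\le k<j$, set
\begin{equation}\label{eq:fg}
\begin{aligned}
f_i&=\bbP(\td_i\le t),&\qquad f_{ij}&=\bbP(\td_i-Y_{ij}\le t-1),\\
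g_j&=\bbP(\td_j\ge t),& g_{ij}&=\bbP(\td_j-Y_{ij}\ge t).
\end{aligned}
\end{equation}
Thus $f_{ij}$ and $g_{ij}$ are the probabilities that the two events hold whatever the value of $Y_{ij}$.

We will use the following \emph{complement symmetry}. Replace $\Ab$ and $\Yb$ by their complement graphs, $k$ by $n-k$, and $t$ by $n-1-t$. The result is an instance of the same model with $\alpha$ and $\beta$ exchanged. The two groups of nodes change roles, and so do $(f_i,f_{ij})$ and $(g_j,g_{ij})$.

Let $K=8\log(8/\rho)$, and call a pair $(i,j)$ \emph{bad} if
\[
f_ig_{ij}+f_{ij}g_j<\frac{f_ig_j}{K+1}.
\]
Suppose that $(i,j)$ is bad and $A_{ij}=1$. The first bound of Lemma~\ref{lem:edge} gives $1-t/d_j<1/2$, so $d_j<2t$ and $t\ge1$. The second bound then gives $\mu_i>Kt\ge2t$. By Lemma~\ref{lem:standard}(c),
\[
f_i\le e^{-\mu_i/8}\le(\rho/8)^t.
\]
Since $d_j<2t$, each $j$ belongs to fewer than $2t$ such pairs. Therefore
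\[
\sum_{(i,j)\text{ bad},\ A_{ij}=1}f_ig_j\le2t(\rho/8)^t\,G\le\frac{\rho G}4\le\frac{FG}4.
\]
By complement symmetry, the same bound holds for the bad pairs with $A_{ij}=0$. Since $\sum_{i,j}f_ig_j=FG$, we obtain
\begin{equation}\label{eq:good}
\sum_{i\le k<j}(f_ig_{ij}+f_{ij}g_j)\ge\frac{FG}{2(K+1)}.
\end{equation}

\paragraph{Conclusion.}
Combine \eqref{eq:ties}, Lemma~\ref{lem:reverse} and \eqref{eq:good}. Since $\varphi(x)\ge\varphi(1)\min\{x,1\}$,
\[
\err(\Ab)\ge\tfrac12\,\bbP(m\le t\le M)\ge\frac{\varphi(F)\varphi(G)}{8(K+1)}\ge\frac{\varphi(1)^2\rho}{8(K+1)}.
\]
The lower bound follows from $\varphi(1)^2>0.15$ and $K+1\le18\log(e/\rho)$. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

\paragraph{Part (a).}
Let $\alpha=0$, $\beta=1/2$ and $n=k+1$. Nodes $1,\dots,k-1$ form a clique. Node $k$ is joined to $\Delta\ge1$ of them and to node $n$, which has no other edge. Fix $\Delta$ and let $k\to\infty$, so that $\sum_{i<k}\bbP(\td_i\le1)\to0$. Since $G(0)=1$, $G(1)=1/2$ and $G(2)=0$,
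\[
\rho\to(\Delta+2)2^{-\Delta-2},\qquad
\err(\Ab)\le\bbP(\td_k\le\td_n)+o(1)=2^{-\Delta}+o(1).
\]
For large $k$ we have $\log(e/\rho)\le\Delta+2$, so (a) holds with $C=5$. Taking $\Delta$ large makes $\rho$ small.

\paragraph{Part (b).}
Let $\alpha=\beta=1/4$ and $n=2k$, with $k$ even. Let $\Ab$ be a $\Delta$-regular graph on $k$ nodes together with $k$ isolated nodes. All variances equal $\sigma^2=3(n-1)/16$. With $\Phi$ the standard normal distribution function, define $z$ by $k(1-\Phi(z))=1$, and let $\eta=\sigma/z\to\infty$. Fix $r\in(0,1/e)$ and choose $\Delta$ so that
\[
\mu_1-\mu_n=\Delta/2=2z\sigma+\eta\log(1/r)+O(1).
\]
By Lemma~\ref{lem:standard}(e), for each fixed $x$,
\[
F(\mu_1-z\sigma+x\eta)\to e^{x},\qquad G(\mu_n+z\sigma+x\eta)\to e^{-x}.
\]
By monotonicity of $F$ and $G$, this gives $\rho\to r$. If the noisy degrees were independent, their minimum over $S_k$ and maximum over $S_k^c$, rescaled in the same way, would converge to $\log E_1$ and $-\log E_2$. Here $E_1$ and $E_2$ are independent standard exponential variables. Theorem~\ref{thm:prob} now yields
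\[
\err(\Ab)\to\bbP(E_1E_2<r)\ge\int_r^1(1-e^{-r/x})e^{-x}\,dx\ge cr\log(1/r),
\]
which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:prob}}

We may assume $\sigma_*\ge3$. In this proof, let $m=\min_{i\le k}X_i$ and $M=\max_{j>k}X_j$. Define $m^*$ and $M^*$ in the same way from independent variables with distribution functions $\Psi_v$. The success probability is $\bbP(m>M)$, and the integral in the theorem is $\bbP(m^*>M^*)$.

The law of $M^*$ is continuous. For any $J\ge1$ we can therefore choose $-\infty=t_0<\cdots<t_J=\infty$ with $\bbP(t_{l-1}<M^*\le t_l)=1/J$. We have
\[
\sum_{l=1}^J\bbP(t_{l-1}<M\le t_l,\ m>t_l)\le\bbP(m>M)\le\sum_{l=1}^J\bbP(t_{l-1}<M\le t_l,\ m>t_{l-1}).
\]
The same inequalities hold for $(m^*,M^*)$, and by independence the two sums then differ by $1/J$. Each summand is a difference of two probabilities of the form $\bbP(M\le x,\ m>y)$. By Lemma~\ref{lem:rect}, each of these is within $C\sigma_*^{-1/5}$ of its starred version. Hence
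\[
|\bbP(m>M)-\bbP(m^*>M^*)|\le1/J+2CJ\sigma_*^{-1/5}.
\]
Take $J=\lceil\sigma_*^{1/10}\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

By stochastic monotonicity of \eqref{eq:law}, every graph in $\mathcal G_k(\bd)$ has overlap index at most $\rho$. The function $x\log(e/x)$ increases on $[0,1]$, so Theorem~\ref{thm:main} gives the upper bound. This part does not use \eqref{eq:floor}. For the lower bound, we construct a prior.

\paragraph{Step 1: The prior.}
Condition \eqref{eq:floor} implies $k+w\le n/8$. Hence $Q=\{v\in[n]:v>k+w\}$ has at least $7n/8\ge d_1$ elements. Let $\tau$ be a uniform random permutation of $W$. Given $\tau$, make the following choices independently, and add no other edges.
\begin{itemize}
\item Join each $v\in W$ to a uniform subset of $[n]\setminus W$ of size $d_{\tau(v)}$.
\item Join each $i\le k-w$ to a uniform subset of $Q$ of size $d_i$.
\end{itemize}
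A node $v\in W$ has degree exactly $d_{\tau(v)}$, and a node $i\le k-w$ has degree at least $d_i$. Given $\tau$, the degree of a node of $Q$ is a sum of independent indicators with mean at most $|Q|^{-1}\sum_{v\le k+w}d_v\le d_n/7$. By Lemma~\ref{lem:standard}(c), all degrees in $Q$ are at most $d_n$, except with probability at most $n2^{-d_n}\le n^{-2.4}$. When this holds, the graph lies in $\mathcal G_k(\bd)$ and its top-$k$ set is
\[
T(\tau)=\{i\in[n]:i\le k-w\}\cup\{v\in W:\tau(v)\le k\}.
\]
Thus $R^*(\bd)\ge R_{\mathrm B}-n^{-2.4}$, where $R_{\mathrm B}$ is the Bayes error for estimating $T(\tau)$.

\paragraph{Step 2: The Bayes rule.}
Let $N=n-|W|$, and put $Z_v=\sum_{u\notin W}Y_{uv}$ for $v\in W$. Given $\tau$, the rows $(Y_{uv})_{u\notin W}$, $v\in W$, are independent, and each is exchangeable. The count $Z_v$ has the mass function $\psi_{d_{\tau(v)}}$ of Lemma~\ref{lem:mlr}. The other entries of $\Yb$ are independent of $\tau$ and these rows. Hence the posterior probability that $T(\tau)\cap W=B$ is proportional to
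\[
\sum_{\tau:\ T(\tau)\cap W=B}\ \prod_{v\in W}\psi_{d_{\tau(v)}}(Z_v).
\]

We apply the exchange argument of \citet{BG} and \citet{Eaton}. Suppose $v\in B$, $u\in W\setminus B$ and $Z_u\ge Z_v$. Exchanging $\tau(u)$ and $\tau(v)$ maps the terms for $B$ bijectively to those for $(B\setminus\{v\})\cup\{u\}$. By Lemma~\ref{lem:mlr}, no term decreases. So selecting the largest counts $Z_v$, with uniform tie-breaking, is a Bayes rule.

The error of this rule does not depend on $\tau$, so we take $\tau$ to be the identity. Arguing as for \eqref{eq:ties} and using independence, we get, for every $y$,
\begin{equation}\label{eq:bayes}
R_{\mathrm B}\ge\frac12\Big(1-e^{-\sum_{i\in W,\,i\le k}\bbP(Z_i\le y)}\Big)\Big(1-e^{-\sum_{j\in W,\,j>k}\bbP(Z_j\ge y)}\Big).
\end{equation}

\paragraph{Step 3: Comparison with the full degrees.}
For $v\in W$ we have $n-1-d_v\ge n/8-1\ge L(|W|-1)$. A variable with law \eqref{eq:law} can therefore be written as $\xi_1+\cdots+\xi_L+\zeta$, with independent terms and $\xi_l\sim\Bin(|W|-1,\alpha)$. Removing $\xi_1$ leaves the law of $Z_v$.

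Let $z$ be a median of $\xi_1$; it does not depend on $v$. Let $t$ attain $\rho_W$. Since $e^{-L/8}\le n^{-3}$, Lemma~\ref{lem:block} gives
\[
\sum_{i\in W,\,i\le k}\bbP(Z_i\le t-z)\ge\frac{(F_W(t)-n^{-2})_+}4,\qquad
\sum_{j\in W,\,j>k}\bbP(Z_j\ge t-z)\ge\frac{(G_W(t)-n^{-2})_+}4.
\]
Insert these bounds in \eqref{eq:bayes} with $y=t-z$, and use $1-e^{-x/4}\ge(1-e^{-1/4})\min\{x,1\}$. Since $(1-e^{-1/4})^2/2>1/41$,
\[
R^*(\bd)\ge\frac{\rho_W-2n^{-2}}{41}-n^{-2.4}\ge\frac{\rho_W}{41}-n^{-2},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:gaps}}

\paragraph{Step 1: Near and far pairs.}
For $i\le k<j$, let $\Delta_{ij}=\mu_i-\mu_j=\kappa(d_i-d_j)$. The identity $\beta(1-\beta)-\alpha(1-\alpha)=\kappa(\beta-\alpha)$ gives $|\sigma_u^2-\sigma_v^2|\le|\mu_u-\mu_v|$ for all $u,v$. In particular, $|\sigma_v^2-s^2|\le\Delta_{ij}$ for $v\in\{i,j\}$.

Call the pair \emph{near} if $\Delta_{ij}<s^2/2$, and \emph{far} otherwise. For a near pair, $s^2/2\le\sigma_i^2,\sigma_j^2\le3s^2/2$. For a far pair, $\sigma_i^2,\sigma_j^2\le3\Delta_{ij}$ and $\log n=o(\Delta_{ij})$. Hence, uniformly over far pairs,
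\begin{equation}\label{eq:far}
(\sigma_i+\sigma_j)\sqrt{\log n}+\log n=o(\Delta_{ij}).
\end{equation}

\paragraph{Step 2: Part (i).}
Choose $\varepsilon>0$ with $\sqrt{1+\varepsilon}<\liminf\Gamma$. Choose $\omega\to\infty$ with $\omega\le\log n$ and $\omega=o(\SNR^2)$. Put
\[
x_v=(1+\varepsilon)\log r_v+\omega,\qquad b_v=\sigma_v\sqrt{2x_v}+x_v/3.
\]
We claim that $b_i+b_j<\Delta_{ij}$ for all pairs once $n$ is large. For far pairs this follows from \eqref{eq:far}. For near pairs, $x_v=o(\sigma_v^2)$ and $\sigma_i+\sigma_j\le3s\le3\Delta_{ij}/\SNR$, so uniformly
\[
b_i+b_j\le(1+o(1))\Big(\frac{\sqrt{1+\varepsilon}}{\Gamma}+\frac{3\sqrt{2\omega}}{\SNR}\Big)\Delta_{ij}<\Delta_{ij}.
\]
Hence there is a $t$ with $\max_{j>k}(\mu_j+b_j)<t<\min_{i\le k}(\mu_i-b_i)$. By Bernstein's inequality, $F(t)$ and $G(t)$ are both at most $e^{-\omega}\sum_{r\ge1}r^{-1-\varepsilon}\to0$. By \eqref{eq:onet}, $\rho\to0$. The upper bound in Theorem~\ref{thm:minimax}, which does not need \eqref{eq:floor}, gives (i).

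\paragraph{Step 3: Part (ii).}
Under either hypothesis there are constants $\gamma\in(0,1)$ and $B\ge0$ such that, along a subsequence, some pair $i\le k<j$ satisfies
\[
\Delta_{ij}\le\sigma_iy_i+\sigma_jy_j,\qquad y_v:=\gamma\sqrt{2\log r_v}+B.
\]
If $\liminf\SNR<\infty$, the pair is $(k,k+1)$. By \eqref{eq:far}, the pair is near for large $n$. Hence $\sigma_v\to\infty$ and $y_v=o(\sigma_v)$ for $v\in\{i,j\}$.

Choose $t$ with $\mu_i-\sigma_iy_i\le t\le\mu_j+\sigma_jy_j$. Since $\gamma^2<\gamma$, Lemma~\ref{lem:standard}(d) with small $\varepsilon$ gives
\[
\bbP(\td_i\le t)\ge c\,r_i^{-\gamma},\qquad\bbP(\td_j\ge t)\ge c\,r_j^{-\gamma}.
\]
At least $\min\{r_i,w\}$ ranks in $W\cap[k]$ have degree at most $d_i$. By stochastic monotonicity, for large $n$,
\[
F_W(t)\ge c\min\{r_i,w\}\,r_i^{-\gamma}\ge c\min\{1,wn^{-\gamma}\}=c.
\]
The same argument applies to $G_W(t)$. Thus $\rho\ge\rho_W\ge\min\{c,1\}^2$ along the subsequence, and Theorems~\ref{thm:main} and~\ref{thm:minimax} give (ii). \qed

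\subsection{Proof of Theorem~\ref{thm:ER}}

\paragraph{Step 1: The leading latent degrees.}
Let $h=\lfloor\sqrt{p(1-p)n/(2\log n)}\rfloor$ and $T(x)=\bbP(\Bin(n-1,p)\ge x)$. By Lemma~\ref{lem:standard}(e), there are integers $H=np+O(\sqrt{n\log n})$ such that
\begin{equation}\label{eq:gumbel}
nT(H+xh)\to e^{-x}\qquad\text{for each fixed }x.
\end{equation}
This limit is unchanged if the threshold or the number of trials is changed by $O(1)$. \citet{Bol} proved that $(d_l-H)/h$ converges in distribution for each fixed $l$. In particular, $(d_k-H)/h$ and $(d_{k+1}-H)/h$ are tight.

Next we show that $(d_k-d_{k+1})/h$ is bounded away from zero in probability. Fix $B\ge1$ and $\varepsilon\in(0,1)$. If two degrees in $[H-Bh,H+Bh]$ differ by at most $\varepsilon h$, both lie in one of $O(B/\varepsilon)$ fixed intervals of length $2\varepsilon h$. The degrees of two given nodes are independent given the edge between them. By \eqref{eq:gumbel}, both fall in a given interval with probability at most $(C_B\varepsilon/n)^2$ for large $n$. A union bound over pairs and intervals gives $O_B(\varepsilon)$, which proves the claim.

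Finally, $T$ is log-concave on the integers. For integers $l\ge1$, it follows from \eqref{eq:gumbel} that
\[
nT(H-lh)\le nT(H)\big(T(H-h)/T(H)\big)^l\le C^{l+1}.
\]
Fix $\theta_0>0$ with $e^{\theta_0}>C$. Then
\[
\bbE\sum_v\min\{1,e^{\theta_0(d_v-H)/h}\}\le\sum_{l\ge1}C^{l+1}e^{-\theta_0(l-1)}<\infty.
\]
The variable $\Xi=\sum_{j>k}e^{-\theta_0(d_k-d_j)/h}$ is at most $e^{\theta_0|d_k-H|/h}$ times the sum inside this expectation. Hence $\Xi$ is tight.

\paragraph{Step 2: Sufficiency.}
Suppose $(\alpha+\beta)\log n\to0$. Then $\sigma_v^2\le n(\alpha+\beta)=o(h^2)$, and $\kappa\ge1/2$ for large $n$. Fix $\theta>\theta_0$ and condition on $\Ab$. By Lemma~\ref{lem:standard}(c), $\bbE e^{\pm4\theta(\td_v-\mu_v)/h}\le2$ for large $n$.

Let $t=(\mu_k+\mu_{k+1})/2$. Then $t-\mu_j\ge(d_k-d_j)/4$ for $j>k$, and $\mu_i-t\ge(d_k-d_{k+1})/4$ for $i\le k$. Markov's inequality and \eqref{eq:onet} give
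\[
\rho\le2k\sum_{j>k}e^{-\theta(d_k-d_j)/h}\le2k\,\Xi\,e^{-(\theta-\theta_0)(d_k-d_{k+1})/h}.
\]
Since $\theta$ is arbitrary, Step~1 shows that $\rho\to0$ in probability. Theorem~\ref{thm:main} and bounded convergence give consistency.

\paragraph{Step 3: Necessity.}
Suppose $(\alpha+\beta)\log n\ge c$ along a subsequence. Both $d_k/n$ and $d_{k+1}/n$ tend to $p$ in probability, and $1-\alpha,1-\beta\ge c_0$. Hence, with probability at least $1/2$,
\[
\min\{\sigma_k,\sigma_{k+1}\}\ge ch\qquad\text{and}\qquad0<\mu_k-\mu_{k+1}\le Ch.
\]
On this event, Lemma~\ref{lem:standard}(d) bounds $F(\mu_{k+1})$ and $G(\mu_{k+1})$ below by a positive constant. The same is then true of $\rho$ and, by Theorem~\ref{thm:main}, of $\err(\Ab)$. \qed

\section{Technical Lemmas and Concentration Bounds}\label{app:lemmas}

We first collect the known inequalities used above.

\begin{lem}[Standard inequalities]\label{lem:standard}
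Let $D$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2$.
\begin{enumerate}
\item[\textnormal{(a)}] Two increasing events of independent variables are positively correlated. An increasing event and a decreasing event are negatively correlated.
\item[\textnormal{(b)}] Let the events $B_v$ be determined by independent variables, each of which is used by at most two events. Then $\bbP(\bigcup_vB_v)\ge\varphi\big(\sum_v\bbP(B_v)\big)$.
\item[\textnormal{(c)}] For $x\ge0$, $r\ge6\mu$ and $|\lambda|\le1$,
\begin{align*}
\bbP(D\le\mu/2)&\le e^{-\mu/8},&\bbP\big(\pm(D-\mu)\ge\sigma\sqrt{2x}+x/3\big)&\le e^{-x},\\
\bbP(D\ge r)&\le2^{-r},&\bbE e^{\lambda(D-\mu)}&\le e^{\lambda^2\sigma^2}.
\end{align*}
Moreover, $\max_y\bbP(D=y)\le C/\sigma$.
\item[\textnormal{(d)}] For each $\varepsilon>0$ there is $c>0$ such that, if $\sigma\ge1/c$ and $0\le x\le c\sigma$, then $\bbP(\pm(D-\mu)\ge x\sigma)\ge c\,e^{-(1+\varepsilon)x^2/2}$.
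\item[\textnormal{(e)}] If the Bernoulli parameters are bounded away from $0$ and $1$, $\sigma\to\infty$ and $0\le x=o(\sigma^{1/3})$, then $\bbP(\pm(D-\mu)\ge x\sigma)\sim1-\Phi(x)$.
\end{enumerate}
\end{lem}

Part (a) is due to \citet{Har}. Part (b) follows from the inequality $\bbP(\bigcap_vB_v^c)\le\prod_v\bbP(B_v^c)^{1/2}$ of \citet{Fin}. Part (c) lists Chernoff and Bernstein bounds \citep[Chapter~2]{BLM} and a consequence of the Berry--Esseen theorem. Part (d) is Kolmogorov's lower exponential bound \citep[Lemma~8.1]{LT} for large $x$, and follows from the Berry--Esseen theorem for bounded $x$. Part (e) is Cram\'er's moderate deviation theorem \citep[Chapter~VIII]{Pet}.

Harris's inequality bounds $\bbP(m\le t\le M)$ from above. The next lemma uses it conditionally to obtain a bound from below.

\begin{lem}[Reverse correlation inequality]\label{lem:reverse}
Let $m=\min_{i\le k}\td_i$ and $M=\max_{j>k}\td_j$. Let $t$ be an integer with $F=F(t)>0$ and $G=G(t)>0$. In the notation \eqref{eq:fg},
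\[
\bbP(m\le t\le M)\ge\frac{\varphi(F)\varphi(G)}{2FG}\sum_{i\le k<j}(f_ig_{ij}+f_{ij}g_j).
\]
\end{lem}

\begin{proof}
For $i\le k$, put $\gamma_i=\sum_{j>k}g_{ij}\le G$. Within this proof, reorder $S_k$ so that $\gamma_1\ge\cdots\ge\gamma_k$. Define
\[
E_i=\{\td_i\le t,\text{ and }\td_u>t\text{ for all }u<i\},\qquad
H_i=\{\td_j-Y_{ij}\ge t\text{ for some }j>k\}.
\]
The events $E_i\cap H_i$ are disjoint and contained in $\{m\le t\le M\}$.

Condition on row $i$ of $\Yb$. Then $E_i$ is either empty or increasing in the remaining entries. The event $H_i$ is increasing in these entries and does not involve row $i$. Apply Lemma~\ref{lem:standard}(a), average over the row, and apply Lemma~\ref{lem:standard}(b) to $H_i$. This gives
\[
\bbP(E_i\cap H_i)\ge\bbP(E_i)\bbP(H_i)\ge\bbP(E_i)\varphi(\gamma_i)\ge\frac{\varphi(G)}G\,\bbP(E_i)\gamma_i,
\]
where the last step uses the concavity of $\varphi$. Similarly, for each $l\le k$,
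\[
\sum_{i\le l}\bbP(E_i)=\bbP\Big(\min_{i\le l}\td_i\le t\Big)\ge\varphi\Big(\sum_{i\le l}f_i\Big)\ge\frac{\varphi(F)}F\sum_{i\le l}f_i.
\]
The $\gamma_i$ are nonnegative and nonincreasing. Summation by parts therefore gives $\sum_i\bbP(E_i)\gamma_i\ge(\varphi(F)/F)\sum_if_i\gamma_i$. Consequently,
\[
\bbP(m\le t\le M)\ge\frac{\varphi(F)\varphi(G)}{FG}\sum_{i\le k<j}f_ig_{ij}.
\]
Complement symmetry gives the same bound with $f_{ij}g_j$ in place of $f_ig_{ij}$. Averaging the two bounds completes the proof.
\end{proof}

\begin{lem}[Removing one edge]\label{lem:edge}
Let $i\le k<j$ with $A_{ij}=1$, and let $t\ge0$ be an integer. In the notation \eqref{eq:fg},
\[
g_{ij}\ge\Big(1-\frac t{d_j}\Big)g_j,\qquad f_{ij}\ge\frac t{t+\mu_i}\,f_i.
\]
\end{lem}

\begin{proof}
For each of the $d_j$ latent neighbors $l$ of $j$, the event $\{\td_j-Y_{lj}\ge t\}$ has probability $g_{ij}$. If $\td_j>t$, all of these events occur. If $\td_j=t$, at most $t$ of them fail. Taking expectations gives $d_jg_{ij}\ge(d_j-t)g_j$.

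For the second bound, note that $p_{ij}=1-\beta\ge p_{il}$ for every $l$. Hence $\td_i-Y_{il}$ stochastically dominates $\td_i-Y_{ij}$, and
\[
t\,\bbP(\td_i=t)=\sum_{l\ne i}\bbP(Y_{il}=1,\ \td_i=t)=\sum_{l\ne i}p_{il}\,\bbP(\td_i-Y_{il}=t-1)\le\mu_if_{ij}.
\]
Also $\bbP(\td_i\le t-1)\le f_{ij}$. Together these give $tf_i\le(\mu_i+t)f_{ij}$.
\end{proof}

The proof of the next lemma combines a covariance bound in the spirit of \citet{New} with a bound on squared influences of the kind studied by \citet{Tal}.

\begin{lem}[Decoupling of degree exceedances]\label{lem:rect}
Suppose $\sigma_*\ge3$. For each $v$, let $B_v$ be the event that $X_v$ lies in a given half-line, which may be empty or all of $\mathbb R$. With $q_v=\bbP(B_v)$,
\[
\Big|\bbP\Big(\bigcap_vB_v^c\Big)-\prod_v(1-q_v)\Big|\le C\sigma_*^{-1/5}.
\]
\end{lem}

\begin{proof}
Let $\lambda=\sum_vq_v$. If $\lambda>\log\sigma_*$, both terms are at most $e^{-\lambda/2}\le\sigma_*^{-1/2}$, by Lemma~\ref{lem:standard}(b). So assume $\lambda\le\log\sigma_*$.

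\smallskip\noindent\textbf{Step 1: Splitting the edges.}
Let $a_{uv}$ be the probability that changing $Y_{uv}$ changes $\mathbf 1_{B_u}$. This is the probability that $X_u-Y_{uv}$ lies in a certain interval of length at most one. By Lemma~\ref{lem:standard}(c), $a_{uv}\le C/\sigma_*$. Put $c_{uv}=a_{uv}\sqrt{p_{uv}(1-p_{uv})}$.

One pair at a time, give the endpoints $u$ and $v$ independent copies of $Y_{uv}$. Each node keeps the law of its own row, and at the end the events are independent. Consider the step for $\{u,v\}$, and condition on all other variables. The indicator of the intersection has the form $\chi_u(y)\chi_v(y')\chi$, where $y$ and $y'$ are the values seen by $u$ and $v$, and $\chi\in\{0,1\}$ involves neither. Splitting changes its conditional expectation by at most
\[
p_{uv}(1-p_{uv})\,|\chi_u(1)-\chi_u(0)|\,|\chi_v(1)-\chi_v(0)|.
\]
The last two factors depend on disjoint sets of variables and have means $a_{uv}$ and $a_{vu}$. The quantity to be bounded is therefore at most $\sum_{u<v}c_{uv}c_{vu}$.

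\smallskip\noindent\textbf{Step 2: Squared influences.}
Let $V_u=\sum_vc_{uv}^2$ and $Z_u=\sum_va_{uv}(Y_{uv}-p_{uv})$. Since $B_u$ is monotone, $|\bbE Z_u\mathbf 1_{B_u}|=V_u$. Moreover,
\[
\bbE Z_u^2=V_u,\qquad\bbE Z_u^4\le3V_u^2+C\sigma_*^{-2}V_u.
\]
The Cauchy--Schwarz inequality gives $V_u\le q_u$. H\"older's inequality gives $V_u^4\le q_u^3(3V_u^2+C\sigma_*^{-2}V_u)$, and hence
\[
V_u\le Cq_u\big(\sqrt{q_u}+\sigma_*^{-2/3}\big).
\]

\smallskip\noindent\textbf{Step 3: Summation.}
Call $u$ \emph{light} if $q_u\le\sigma_*^{-8/9}$. Then $V_u\le Cq_u\sigma_*^{-4/9}$. By the Cauchy--Schwarz inequality, pairs with a light endpoint contribute at most
\[
\Big(\sum_{u\text{ light}}V_u\Big)^{1/2}\Big(\sum_vV_v\Big)^{1/2}\le C\lambda\sigma_*^{-2/9}.
\]
At most $\lambda\sigma_*^{8/9}$ nodes are not light. Pairs of such nodes contribute at most $C\lambda^2\sigma_*^{16/9-2}=C\lambda^2\sigma_*^{-2/9}$. The claim follows from $\lambda\le\log\sigma_*$ and $2/9>1/5$.
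\end{proof}

\begin{lem}[Monotone likelihood ratio]\label{lem:mlr}
For $0\le d\le N$, let $\psi_d$ be the mass function of $\Bin(d,1-\beta)+\Bin(N-d,\alpha)$. If $d\ge d'$ and $x\ge x'$, then $\psi_d(x)\psi_{d'}(x')\ge\psi_d(x')\psi_{d'}(x)$.
\end{lem}

\begin{proof}
By continuity, we may assume $\alpha,\beta>0$. Then every $\psi_d$ is positive on $\{0,\dots,N\}$, so it suffices to treat $d=d'+1$. Let $\nu$ be the mass function of the sum of the $N-1$ Bernoulli variables common to both laws. Then
\[
\psi_d(x)=(1-\beta)\nu(x-1)+\beta\nu(x),\qquad\psi_{d'}(x)=\alpha\nu(x-1)+(1-\alpha)\nu(x).
\]
The difference between the two sides of the claim equals $\kappa\,[\nu(x-1)\nu(x')-\nu(x)\nu(x'-1)]$. This is nonnegative because $\nu$, a convolution of Bernoulli laws, is log-concave.
\end{proof}

The last lemma rests on the fact that conditioning on an event that is not too rare changes a typical independent coordinate only slightly, as in \citet{Raz}.

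\begin{lem}[Discarding one block]\label{lem:block}
Let $D=\xi_1+\cdots+\xi_L+\zeta$, where the terms are independent and the $\xi_l$ have a common law with median $z$. For every $t$,
\[
\bbP(D-\xi_1\le t-z)\ge\tfrac14\big(\bbP(D\le t)-e^{-L/8}\big),\qquad
\bbP(D-\xi_1\ge t-z)\ge\tfrac14\big(\bbP(D\ge t)-e^{-L/8}\big).
\]
\end{lem}

\begin{proof}
Let $E=\{D\le t\}$. We may assume $\bbP(E)\ge e^{-L/8}$. The conditional law of $(\xi_1,\dots,\xi_L)$ given $E$ has relative entropy at most $\log(1/\bbP(E))\le L/8$ with respect to the unconditional law. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies, and here these are equal by symmetry. So the conditional law of $\xi_1$ has relative entropy at most $1/8$.

By Pinsker's inequality, this law is within $1/4$ of the unconditional law in total variation. Hence $\bbP(\xi_1\ge z\mid E)\ge1/4$. On $E\cap\{\xi_1\ge z\}$ we have $D-\xi_1\le t-z$, which proves the first bound. The second follows by changing all signs.
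\end{proof}

\end{document}
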